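# Sharp Iteration Complexity of the Riemannian Levenberg–Marquardt Method with Lipschitz but Unbounded Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of iterations that the Riemannian Levenberg–Marquardt method of Adachi, Okuno and Takeda needs to bring the gradient norm or the objective value below $\epsilon$. The manifold is complete, and the Jacobian is Lipschitz continuous, with its norm bounded only at the starting point. The lower bounds require the constant defining the problem class to be sufficiently large. The answer depends on the order $p$ to which the retraction uniformly approximates the exponential map. It is $\exp(\Theta(\epsilon^{-1/2}\log\epsilon^{-1}))$ for $p=1$, $\Theta(\epsilon^{-2}\log^5\epsilon^{-1})$ for $p=2$, and $\Theta(\epsilon^{-2}\log^3\epsilon^{-1})$ for $p\ge3$ and for the exponential map itself. In the variant that never decreases the damping multiplier, the answer for $2\le p<\infty$ becomes $\Theta(\epsilon^{-2-2/(p+1)})$. Thus the bounded-Jacobian assumption can be traded for Lipschitz continuity, but a polynomial guarantee then no longer extends to all first-order retractions.

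## 1 Introduction

We consider the nonlinear least-squares problem

$$
\underset{x\in\mathcal M}{\text{minimize}}\quad f(x):=\tfrac12\|F(x)\|^2, \tag{1.1}
$$

where $\mathcal M$ is a complete connected Riemannian manifold and $F:\mathcal M\to\mathbb R^m$ is continuously differentiable with Jacobian $J$. The Levenberg–Marquardt (LM) method is a standard solver for (1.1). In Euclidean spaces, several of its versions find an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations, usually under a bound on $\|J\|$ [9, 12].

Adachi, Okuno and Takeda [1] analyzed a Riemannian LM (RLM) method with damping parameter $\mu_k\|F(x_k)\|^2$. As in [3], the multiplier $\mu_k$ is adjusted by a ratio test. A switch, $\mathrm{flag}^{\rm nz}$, selects between two variants: after an accepted step, $\mu_k$ is decreased if the flag is false and kept if it is true.

For the false flag, [1, Theorem 2] gives the bound $O(\epsilon^{-3}\log\epsilon^{-1})$. It assumes a bounded Jacobian, a Lipschitz gradient and a *second-order* retraction. Remark 1 of [1] notes that the complexity analysis may depend on the flag, and the true flag is left unanalyzed. The extension by Baran and Bergmann [2] covers both variants and keeps the bounded Jacobian.

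The restrictions on the retraction and on the flag may look like conveniences of the proof. The order of the retraction plays no role in the $O(\epsilon^{-2})$ bounds for Riemannian gradient and trust-region methods [4]. For a bounded Lipschitz Jacobian, neither restriction affects the order of the RLM complexity either (Remark 1 below).

However, even a bilinear residual can have an unbounded Jacobian on a sublevel set. In this paper, we ask how far the guarantee of [1] can be extended when the Jacobian is only Lipschitz continuous. It turns out that both restrictions then matter.

### 1.1 Our contribution

We count iterations until $\|\operatorname{grad}f(x_k)\|<\epsilon$ or $f(x_k)<\epsilon$, which is the stopping rule of [1]. One constant $B$ bounds the initial residual, the initial Jacobian, the Lipschitz constant of $J$ and the error constant of the retraction (Assumption 1). The upper bounds hold for every $B$, and the lower bounds for every $B\ge B_0(\mu_{\min})$. Write $\ell:=\log(1/\epsilon)$.

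**Table 1.** Worst-case iteration complexity under Assumption 1, as $\epsilon\to0$.

| Retraction | $\mathrm{flag}^{\rm nz}=$ false | $\mathrm{flag}^{\rm nz}=$ true |
|---|---|---|
| order $p=1$ | $\exp(\Theta(\epsilon^{-1/2}\ell))$ | $\exp(\Theta(\epsilon^{-1/2}\ell))$ |
| order $p=2$ | $\Theta(\epsilon^{-2}\ell^5)$ | $\Theta(\epsilon^{-8/3})$ |
| order $3\le p<\infty$ | $\Theta(\epsilon^{-2}\ell^3)$ | $\Theta(\epsilon^{-2-2/(p+1)})$ |
| exponential map | $\Theta(\epsilon^{-2}\ell^3)$ | $\Theta(\epsilon^{-2}\ell^3)$ |

Our results are as follows.

1. **Upper bounds without a bounded Jacobian.** For $p\ge2$, every entry of Table 1 is below the order obtained in [1]. No curvature bound is needed.

2. **An exponential gap between first- and second-order retractions.** The gap already appears on one elementary problem in the plane:
$$
F(y,z)=\big((\log y)^{-1/2},\;yz\big),\qquad R_{(y,z)}(u,v)=(y+u,\;z+v+u^2).
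$$
From a suitable starting point every step is accepted, yet the gradient norm stays above a multiple of $1/\log^2k$ for large $k$. Deleting the term $u^2$ reduces the iteration count from at least $\exp(c/\sqrt\epsilon)$ to $O(\epsilon^{-2}\ell^3)$.

3. **Matching lower bounds.** Every entry is attained in dimension at most four, for every choice of the algorithm's parameters. In particular, the logarithmic factors are unavoidable for this method even in Euclidean space, and the flag changes the exponent of $\epsilon$.

Our assumptions are not comparable with those of [1], where $J$ is bounded but need not be Lipschitz continuous. The lower bounds therefore do not conflict with [1, Theorem 2]. They concern this method, not all algorithms.

We next compare these results with the closest earlier work.

- **Euclidean LM methods.** For damping proportional to $\|F\|$, Marumo, Okuno and Takeda [9] obtain an $O(\epsilon^{-2})$ bound whose leading constant does not involve $\|J\|$. Estimating the new gradient through the step length, as in our Lemma 2, follows this line of work; see also [10]. Yudin and Gasnikov [13] prove matching $\epsilon^{-2}$ bounds for Lipschitz Jacobians, with stationarity measured by the scaled step length. That measure can be much smaller than the gradient norm when $\|J\|$ is large.

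- **Unbounded model Hessians.** Sharp trust-region bounds are known when the model Hessians grow like a power of the iteration counter [6, 7]. They are exponential in $\epsilon^{-2}$ for linear growth [6]. In those examples the model Hessians can be chosen freely. Here they are determined by $F$, and their growth has to be produced by the iteration itself.

- **Narrow valleys.** It is well known that LM steps leave the floor of a steep curved valley, and that higher-order corrections help in practice [8, 11]. Our examples use this mechanism in a valley that becomes steeper along the run. Interpolating prescribed iterates is a technique of Cartis, Gould and Toint [5].

### 1.2 Organization of the paper

Section 2 recalls the method and defines the problem class. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 concludes the paper.

### 1.3 Notations and terminologies

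We write $J(x)^*$ for the adjoint of $J(x):T_x\mathcal M\to\mathbb R^m$, so that $\operatorname{grad}f=J^*F$. Linear maps carry the operator norm. For $v\in T_x\mathcal M$, $P_v$ is the parallel transport along $t\mapsto\exp_x(tv)$, $0\le t\le1$.

A retraction is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $\mathrm dR_x(0)=\mathrm{id}$. It is second-order if every curve $t\mapsto R_x(ts)$ has zero acceleration at $t=0$.

Throughout, $0<\epsilon\le1/8$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $B$, $p$ and the algorithm's parameters.

## 2 The Riemannian Levenberg–Marquardt method

### 2.1 The algorithm

**Algorithm 1** (RLM method [1]). Fix $\eta\in(0,1)$, $\beta>1$, $\mu_{\min}>0$ and the flag. Set $\mu_0=\mu_{\min}$. For $k=0,1,\dots$, with $J_k:=J(x_k)$, do the following.

1. Set $\lambda_k=\mu_k\|F(x_k)\|^2$, and let $s_k$ minimize $\theta^k(s):=\|F(x_k)+J_ks\|^2+\lambda_k\|s\|^2$. Equivalently,
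$$
(J_k^*J_k+\lambda_kI)s_k=-\operatorname{grad}f(x_k). \tag{2.1}
$$
2. Set $x_k^+=R_{x_k}(s_k)$ and
$$
\rho_k=\frac{\|F(x_k)\|^2-\|F(x_k^+)\|^2}{\theta^k(0)-\theta^k(s_k)}.
$$
3. If $\rho_k\ge\eta$, the iteration is *successful*, and $x_{k+1}=x_k^+$. Set $\mu_{k+1}=\mu_k$ if the flag is true, and $\mu_{k+1}=\max\{\mu_{\min},\mu_k/\beta\}$ if it is false.
4. Otherwise, set $x_{k+1}=x_k$ and $\mu_{k+1}=\beta\mu_k$.

We study
$$
j_\epsilon:=\inf\{k:\ \|\operatorname{grad}f(x_k)\|<\epsilon\ \text{ or }\ f(x_k)<\epsilon\}.
$$
For $k<j_\epsilon$ we have $\lambda_k>0$ and $s_k\ne0$. We abbreviate
$$
r_k:=\|F(x_k)\|,\quad M_k:=\|J_k\|,\quad t_k:=\|s_k\|,\quad w_k:=F(x_k)+J_ks_k,\quad \Delta:=(2\mu_{\min})^{-1/2}.
$$

**Lemma 1.** *The following hold.*

(a) *$J_k^*w_k=-\lambda_ks_k$, $\|w_k\|\le r_k$, $2\lambda_kt_k^2\le r_k^2$ and $t_k\le\Delta$.*

(b) *A successful iteration satisfies $r_k^2-r_{k+1}^2\ge\eta\lambda_kt_k^2$.*

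(c) *If $\|F(x_k^+)\|^2\le\|w_k\|^2+\lambda_kt_k^2$, then the iteration is successful.*

*Proof.* The first identity is (2.1). Expanding $\|w_k-J_ks_k\|^2$ with it gives
$$
r_k^2-\|w_k\|^2=\|J_ks_k\|^2+2\lambda_kt_k^2,\qquad
\theta^k(0)-\theta^k(s_k)=\|J_ks_k\|^2+\lambda_kt_k^2 .
$$
These yield (a) and (b). The hypothesis of (c) gives $\rho_k\ge1$. ∎

### 2.2 The problem class

Let $B\ge1$ and $p\in\{1,2,\dots\}\cup\{\infty\}$.

**Assumption 1.** The instance $(\mathcal M,R,F,x_0)$ satisfies:

(a) $\|F(x_0)\|\le B$ and $\|J(x_0)\|\le B$.

(b) $\|J(\exp_xv)P_v-J(x)\|\le B\|v\|$ for all $(x,v)\in T\mathcal M$.

(c) $R$ has order $p$, that is, $\operatorname{dist}(R_x(s),\exp_xs)\le B\|s\|^{p+1}$ for all $x$ and all $\|s\|\le\Delta$. For $p=\infty$ this means $R=\exp$.

Let $\mathcal P_p(B)$ be the class of these instances, in all dimensions. Condition (c) with $p=1$ or $p=2$ is the uniform version of being a retraction or a second-order retraction, respectively.

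Integrating (b) along a geodesic gives
$$
\|F(\exp_xv)-F(x)-J(x)v\|\le\tfrac B2\|v\|^2, \tag{2.2}
$$
which is a global counterpart of the local condition in [1, Assumption 3(a)].

## 3 Upper bounds on the iteration complexity

In this section, Assumption 1 is in force. When $p=\infty$, every term whose exponent contains $p$ is to be deleted. The analysis has three steps:

1. We estimate the outcome of a single iteration.
2. We bound the length of the path, and hence the Jacobian and the damping parameter.
3. We count the iterations.

### 3.1 Estimates for one iteration

**Lemma 2.** *Let $k<j_\epsilon$.*

(a) *If iteration $k$ is unsuccessful, then $\lambda_k\le C_1(1+M_k^2t_k^{2p})$ for a constant $C_1$.*

(b) *If it is successful, then $M_{k+1}\le M_k+Ct_k$ and*
$$
\|\operatorname{grad}f(x_{k+1})\|\le C\big((1+\lambda_k)t_k+M_kt_k^2+M_k^2t_k^{p+1}\big).
$$

*Proof.* We drop the index $k$ and put $x'=\exp_xs$. By the Hopf–Rinow theorem, $x^+=\exp_{x'}q'$ for some $q'$ with $\|q'\|\le Bt^{p+1}$. Let $q=P_s^{-1}q'$ and $P=P_{q'}P_s$. Since $t\le\Delta$, we have $\|q\|\le C\min\{t,t^2\}$.

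Applying Assumption 1(b) along the two geodesics gives
$$
\|J(x^+)P-J\|\le Ct. \tag{3.1}
$$
Applying (2.2) along them, and using $\|J(x')q'-Jq\|\le Bt\|q\|$, gives
$$
F(x^+)=w+Jq+e,\qquad \|e\|\le Ct^2. \tag{3.2}
$$

(a) By Lemma 1(a), (c) and (3.2),
$$
\lambda t^2<2\langle w,Jq+e\rangle+\|Jq+e\|^2
\le2\lambda t\|q\|+2B\|e\|+2M^2\|q\|^2+2\|e\|^2 .
$$
Dividing by $t^2$ yields $\lambda\le C(\lambda t+1+M^2t^{2p})$. By Lemma 1(a), $C\lambda t\le CB\sqrt\lambda\le(\lambda+C^2B^2)/2$. This proves (a).

(b) The bound on $M_{k+1}$ follows from (3.1). Moreover, by (3.2),
$$
P^*\operatorname{grad}f(x^+)=-\lambda s+J^*Jq+J^*e+(J(x^+)P-J)^*F(x^+).
$$
Since $\|F(x^+)\|\le B$ and $P$ is an isometry, the gradient bound follows. ∎

### 3.2 Growth of the Jacobian and the damping parameter

Fix an integer $0\le N<j_\epsilon$. For $k\le N$, let $\mathcal S_k$ be the set of successful iterations $j<k$, and define
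$$
E_k:=1+\sum_{j\in\mathcal S_k}t_j,\qquad \ell_k:=1+\log(B^2/r_k^2).
$$
Then $M_k\le CE_k$ by Lemma 2(b), and $1\le\ell_k\le C\ell$ because $2\epsilon\le r_k^2\le B^2$.

For a successful $j$, Lemma 1(b) gives
$$
\eta\mu_{\min}t_j^2\le1-r_{j+1}^2/r_j^2\le\log(r_j^2/r_{j+1}^2).
$$
Summing this inequality, and also Lemma 1(b) itself, we obtain
$$
\sum_{j\in\mathcal S_k}t_j^2\le C\ell_k,\qquad \sum_{j\in\mathcal S_k}\lambda_jt_j^2\le C. \tag{3.3}
$$

For $j\in\mathcal S_N$, the gradient at $x_{j+1}$ has norm at least $\epsilon$. Hence one of the three terms in Lemma 2(b) is at least $c\epsilon$, and therefore
$$
\frac1{t_j}\le C\left[\frac{1+\lambda_j}{\epsilon}+\Big(\frac{E_j}{\epsilon}\Big)^{1/2}+\Big(\frac{E_j^2}{\epsilon}\Big)^{1/(p+1)}\right]. \tag{3.4}
$$

**Lemma 3.** *For $k\le N$,*
$$
E_k\le
\begin{cases}
\exp(C\ell/\sqrt\epsilon)&(p=1),\\
C\ell_k^3/\epsilon&(p=2),\\
C\ell_k^2/\epsilon&(3\le p\le\infty).
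\end{cases}
$$

*Proof.* Let $p\ge2$. Multiply (3.4) by $t_j^2$, sum over $\mathcal S_k$, and use (3.3). This gives
$$
E_k\le C\ell_k\big[\epsilon^{-1}+(E_k/\epsilon)^{1/2}+(E_k^2/\epsilon)^{1/(p+1)}\big].
$$
Considering the largest of the three terms, we find
$$
E_k\le C\max\big\{\ell_k/\epsilon,\ \ell_k^2/\epsilon,\ (\ell_k^{p+1}/\epsilon)^{1/(p-1)}\big\}.
$$
This proves the last two cases.

Let $p=1$, and put $G_j=E_j+\epsilon^{-1/2}$. Now (3.4) implies $1/t_j\le C(1+\lambda_j)G_j/\sqrt\epsilon$. For $j\in\mathcal S_N$, it follows that
$$
G_{j+1}=G_j+t_j\le G_j\exp\big(C(1+\lambda_j)t_j^2/\sqrt\epsilon\big).
$$
Unsuccessful iterations leave $G_j$ unchanged. By (3.3), $G_k\le(1+\epsilon^{-1/2})\exp(C\ell/\sqrt\epsilon)$, which proves the first case. ∎

**Lemma 4.** *For either flag and all $k\le N$, we have $\lambda_k\le\bar\lambda$, where*
$$
\bar\lambda:=
\begin{cases}
CE_N&(p=1),\\
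C\epsilon^{-2/(p+1)}&(2\le p<\infty),\\
C&(p=\infty).
\end{cases}
$$

*Proof.* We have $\lambda_0\le\mu_{\min}B^2$. The parameter $\lambda_k$ increases only after an unsuccessful iteration, and then by the factor $\beta$. It is therefore enough to bound it at unsuccessful iterations.

For $p=\infty$, this is Lemma 2(a). For finite $p$, substituting $t_k^2\le r_k^2/\lambda_k$ into Lemma 2(a) gives
$$
\lambda_k\le C\big(1+(E_kr_k^p)^{2/(p+1)}\big).
$$
This settles $p=1$. For $p\ge2$, Lemma 3 gives $E_kr_k^p\le Cr_k^p\ell_k^3/\epsilon\le C/\epsilon$, because $r^p(1+\log(B^2/r^2))^3$ is bounded on $(0,B]$. ∎

### 3.3 Iteration complexity

Define
$$
Q:=\ell\big[\epsilon^{-2}+E_N/\epsilon+(E_N^2/\epsilon)^{2/(p+1)}\big].
$$
By Lemma 3,
$$
Q\le
\begin{cases}
\exp(C\ell/\sqrt\epsilon)&(p=1),\\
C\epsilon^{-2}\ell^5&(p=2),\\
C\epsilon^{-2}\ell^3&(3\le p\le\infty).
\end{cases} \tag{3.5}
$$

**Lemma 5.** *The following hold.*

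(a) *For every $\Lambda\ge1$, at most $C(\Lambda\epsilon^{-2}+Q)$ indices $j\in\mathcal S_N$ satisfy $\lambda_j\le\Lambda$. Here $C$ does not depend on $\Lambda$.*

(b) *$N\le2|\mathcal S_N|+\log_\beta\big(\bar\lambda/(2\epsilon\mu_{\min})\big)$.*

(c) *If the flag is false and $2\le p<\infty$, then $|\mathcal S_N|\le CQ$.*

*Proof.* (a) Square (3.4) and multiply it by $t_j^2$. If $\lambda_j\le\Lambda$, we obtain
$$
1\le C\big(\Lambda\epsilon^{-2}\lambda_jt_j^2+(Q/\ell)\,t_j^2\big).
$$
Sum over these indices and use (3.3).

(b) The update rule gives $\mu_N\ge\mu_{\min}\beta^{N-2|\mathcal S_N|}$. On the other hand, $\mu_N=\lambda_N/r_N^2\le\bar\lambda/(2\epsilon)$.

(c) Let $\Lambda=\max\{1,\mu_{\min}B^2,2\beta C_1\}$. Call $j\in\mathcal S_N$ *heavy* if $\lambda_j>\Lambda$. By (a), it suffices to count the heavy indices.

Split $\mathcal S_N$ into maximal runs of consecutive indices, and consider a run starting at $i$. Along this run, $\mu_j=\max\{\mu_{\min},\mu_i\beta^{i-j}\}$, and so
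$$
\lambda_j\le\max\{\Lambda,\lambda_i\beta^{i-j}\}.
$$
Thus the run has no heavy index unless $\lambda_i>\Lambda$. In that case it has at most $1+\log_\beta(\lambda_i/\Lambda)\le C\lambda_i$ of them.

Suppose that $\lambda_i>\Lambda$. Then $i>0$, and iteration $i-1$ was unsuccessful at the same point, with $\lambda_{i-1}=\lambda_i/\beta>2C_1$. Lemma 2(a) gives $M_i^2t_{i-1}^{2p}>1$. Diagonalizing $J_i^*J_i$ in (2.1) shows that $t_{i-1}\le\beta t_i$. Consequently,
$$
1\le CE_N^{2/p}t_i^2\le CE_Nt_i^2 .
$$
The run therefore has at most $CE_N\lambda_it_i^2$ heavy indices. By (3.3), all runs together have at most $CE_N\le CQ$. ∎

**Theorem 1.** *On every instance in $\mathcal P_p(B)$, Algorithm 1 satisfies*
$$
j_\epsilon\le
\begin{cases}
\exp(C\epsilon^{-1/2}\ell)&(p=1,\ \text{either flag}),\\
C\epsilon^{-2}\ell^5&(p=2,\ \text{flag false}),\\
C\epsilon^{-2}\ell^3&(3\le p<\infty,\ \text{flag false}),\\
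C\epsilon^{-2-2/(p+1)}&(2\le p<\infty,\ \text{flag true}),\\
C\epsilon^{-2}\ell^3&(p=\infty,\ \text{either flag}).
\end{cases}
$$

*Proof.* We may assume $\bar\lambda\ge1$. Lemma 5(a) with $\Lambda=\bar\lambda$ and Lemma 5(b) give $N\le C(\bar\lambda\epsilon^{-2}+Q)$ for either flag. Together with Lemmas 3 and 4 and (3.5), this yields the first, fourth and fifth cases. The other two follow from Lemma 5(b), (c) and (3.5). Since $N<j_\epsilon$ was arbitrary, the proof is complete. ∎

**Remark 1.** For comparison, suppose that $M_k\le M$ for all $k$, and that every iteration with $\lambda_k\ge\kappa$ is successful. For bounded $M_k$, such a $\kappa$ is provided by Lemma 2(a), or by [1, Lemma 5] in the setting of that paper. Then $\lambda_k\le\bar\lambda:=\max\{\lambda_0,\beta\kappa\}$.

By (2.1), each successful iteration before $j_\epsilon$ lowers $r_k^2$ by at least $\eta\epsilon^2/(M^2+\bar\lambda)$. The argument of Lemma 5(b) then gives $j_\epsilon=O(\epsilon^{-2})$ for either flag. This order is attained by $F(\zeta)=1-2\epsilon\zeta$ with $\zeta_0=0$; see (4.7). The distinctions in Table 1 are thus caused by the growth of the Jacobian.

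## 4 Lower bounds on the iteration complexity

In this section, $\mathcal M$ is a Euclidean space and $\mu:=\mu_{\min}$. We use the cubic $\chi(t)=3t^2-2t^3$. It satisfies $\chi(0)=0$, $\chi(1)=1$, $\chi'(0)=\chi'(1)=0$ and $|\chi''|\le6$ on $[0,1]$.

### 4.1 A valley of increasing steepness

Let $p\in\{1,2,\infty\}$. On $\mathbb R^2$, consider
$$
F(y,z)=\big(a(y),\;yz-b(y)\big),\qquad R_{(y,z)}(u,v)=(y+u,\;z+v+u^{p+1}), \tag{4.1}
$$
where $u^{p+1}$ is omitted for $p=\infty$. This retraction has order $p$ with constant $1$.

The first residual pulls the iterates toward large $y$. Each step removes almost all of the current offset from the valley floor but creates a new one. The gradient magnifies this offset by $y^2$.

Let $y_0\ge1$, and let $\omega$ be a positive nonincreasing $C^1$ function on $[y_0,\infty)$ with $|\omega'|\le\omega$. It will be the approximate step length. Let $a$ satisfy
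$$
a'=-\mu\omega a\ \text{ on }[y_0,\infty),\qquad 0<a(y_0)\le1,
$$
and extend $a$ to $y<y_0$ by its tangent line. The approximate offset will be
$$
d(y):=\begin{cases}\omega(y)^{p+1}&(p=1,2),\\ \omega(y)^2/y&(p=\infty).\end{cases}
$$

**Lemma 6.** *There is $\gamma\in(0,1)$, depending only on $\mu$, with the following property. Suppose that $y_0\ge1/\gamma$, $Y\in(y_0,\infty]$, and*
$$
\omega\le\gamma,\qquad yd\le\gamma a\omega\qquad\text{on }[y_0,Y). \tag{4.2}
$$
*Then there is a function $b$, with $b\equiv0$ for $p=1,2$, such that (4.1) with $x_0=(y_0,d(y_0))$ belongs to $\mathcal P_p(B)$ whenever $B\ge y_0+(\mu+1)^2+50$.*

*Moreover, for all $\eta,\beta$ and either flag, as long as $y_k<Y$, iteration $k$ is successful and*
$$
\tfrac12\omega(y_k)\le y_{k+1}-y_k\le2\omega(y_k),\qquad
\omega(y_{k+1})\ge\tfrac12\omega(y_k),\qquad
\|\operatorname{grad}f(x_k)\|\ge\tfrac12y_k^2d(y_k). \tag{4.3}
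$$

*Proof.* Constants in $O(\cdot)$ depend only on $\mu$, and $\gamma$ is taken sufficiently small. We construct the iterates together with the data $b(y_k)=b_k$ and $b'(y_k)=0$, where
$$
b_k:=0\quad(p=1,2),\qquad b_k:=-\operatorname{sgn}(z_k)\,\omega(y_k)^2\quad(p=\infty).
$$
We show by induction that $\mu_k=\mu$ and
$$
\tfrac12d(y_k)\le|z_k|\le2d(y_k). \tag{4.4}
$$
Both hold for $k=0$. By the choice of $b_k$, (4.4) implies that the second residual $h_k:=y_kz_k-b_k$ satisfies
$$
\tfrac12y_kd(y_k)\le|h_k|\le3y_kd(y_k). \tag{4.5}
$$
Since $\partial_zf(x_k)=y_kh_k$, this gives the gradient bound in (4.3).

*The step.* Suppose that $y_k<Y$. We drop the index $k$ and evaluate $a,\omega,d$ at $y_k$. The step $(u,v)$ minimizes
$$
(a+a'u)^2+(h+zu+yv)^2+\lambda(u^2+v^2).
$$
Put $\tau=\lambda/(y^2+\lambda)$. Eliminating $v$ gives
$$
v=-(1-\tau)\frac{h+zu}{y},\qquad
u=\frac{\mu\omega a^2-\tau hz}{\mu^2\omega^2a^2+\tau z^2+\lambda}.
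$$
By (4.2), (4.4) and (4.5), we have $|h|,|z|\le3\gamma a\omega$. Hence $\lambda=\mu a^2(1+O(\gamma))$ and $\tau=O(\gamma)$, and so
$$
u=\omega\,(1+O(\gamma)).
$$
Substituting $h=yz-b_k$ into the formula for $v$, we get
$$
z+v=\tau z+(1-\tau)\frac{b_k-zu}{y}=\frac{b_k}{y}+O(\gamma)d .
$$
For $p=1,2$, we have $b_k=0$, and the retraction adds $u^{p+1}=d(1+O(\gamma))$. For $p=\infty$, it adds nothing, and $|b_k|/y=d$. In all cases, the trial point $(y_{k+1},z_{k+1})$ satisfies
$$
|z_{k+1}|=d\,(1+O(\gamma)).
$$
The condition $|\omega'|\le\omega$ gives $e^{-u}\omega\le\omega(y_{k+1})\le\omega$. Also, $y_{k+1}=y(1+O(\gamma))$. Thus $d(y_{k+1})=d(1+O(\gamma))$. This proves (4.4), and hence (4.5), at the trial point. It also proves the first two assertions of (4.3).

*Acceptance.* The first component of $w_k$ is $\hat a=a(1-\mu\omega u)>0$. On $[y_k,y_{k+1}]$, the second derivative $a''=\mu a(\mu\omega^2-\omega')$ is nonnegative and is $O(\gamma)a(y_k)$. Therefore
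$$
a(y_{k+1})^2-\hat a^2=O(\gamma)a^2u^2 .
$$
Furthermore, $|h_{k+1}|=O(yd)=O(\gamma)au$ by (4.5) and (4.2). It follows that
$$
\|F(x_k^+)\|^2-\|w_k\|^2\le O(\gamma)a^2u^2\le\lambda u^2 .
$$
By Lemma 1(c), the iteration is successful. Hence $\mu_{k+1}=\mu$ for either flag, which completes the induction.

*Interpolation.* On $[y_k,y_{k+1}]$, define
$$
b(y)=b_k+(b_{k+1}-b_k)\,\chi\Big(\frac{y-y_k}{y_{k+1}-y_k}\Big).
$$
Extend $b$ by constants to the left of $y_0$ and to the right of the last node, if there is one. If there is none, then $y_k\to\infty$ by (4.3).

The function $b$ is $C^1$ and has the prescribed data. Since $|b_{k+1}-b_k|\le2\omega(y_k)^2$, (4.3) gives $|b''|\le48$ on each piece. Together with $|a''|\le\mu(\mu+1)$, this shows that $J$ is Lipschitz continuous with constant $\mu(\mu+1)+49$. Finally, $\|F(x_0)\|\le4$ and $\|J(x_0)\|\le y_0+\mu+1$. ∎

Our first application is a single instance that is slow for all small tolerances.

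**Theorem 2.** *Let $y_0$ be sufficiently large in terms of $\mu$. Let $a(y)=(\log y)^{-1/2}$ for $y\ge y_0$, extended to the left by its tangent line. Apply Algorithm 1, with any $\eta,\beta$ and either flag, to*
$$
F(y,z)=(a(y),yz),\qquad R_{(y,z)}(u,v)=(y+u,z+v+u^2),\qquad x_0=\big(y_0,(2\mu y_0\log y_0)^{-2}\big).
$$
*Then every iteration is successful, and for all $k\ge0$,*
$$
\|\operatorname{grad}f(x_k)\|\ge\frac1{8\mu^2\log^2(y_0+2k)},\qquad
f(x_k)\ge\frac1{2\log(y_0+2k)} .
$$
*Consequently, $j_\epsilon\ge\exp(c/\sqrt\epsilon)$ for all small $\epsilon$. With $R_x(s)=x+s$ instead, the same problem and starting point give $j_\epsilon=O(\epsilon^{-2}\ell^3)$.*

*Proof.* Here $p=1$, $\omega=(2\mu y\log y)^{-1}$ and $d=\omega^2$. The second condition in (4.2) reads $2\mu\gamma\sqrt{\log y}\ge1$. Thus all hypotheses of Lemma 6 hold with $Y=\infty$ once $y_0$ is large. The two estimates follow from (4.3), $f\ge a^2/2$ and $y_k\le y_0+2k$. The last assertion is Theorem 1 with $p=\infty$. ∎

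Adapting $\omega$ to the tolerance gives the sharp rates.

**Theorem 3.** *Let $B$ be sufficiently large in terms of $\mu$, and let $p\in\{1,2,\infty\}$. For all small $\epsilon$, there is an instance in $\mathcal P_p(B)$ on $\mathbb R^2$ such that, for all $\eta,\beta$ and either flag,*
$$
j_\epsilon\ge
\begin{cases}
\exp(c\,\epsilon^{-1/2}\ell)&(p=1),\\
c\,\epsilon^{-2}\ell^5&(p=2),\\
c\,\epsilon^{-2}\ell^3&(p=\infty).
\end{cases}
$$

*Proof.* Take $y_0=1/\gamma$, $a(y_0)=1$ and $\omega(y)=\delta y^{-\alpha}$, where
$$
(\delta,\alpha)=
\begin{cases}
((2\epsilon)^{1/2},\,1)&(p=1),\\
((2\epsilon)^{1/3},\,2/3)&(p=2),\\
((2\epsilon)^{1/2},\,1/2)&(p=\infty).
\end{cases}
$$
In each case, $y^2d(y)=2\epsilon$. Define $Y$ by $a(Y)=\epsilon^{1/4}$, that is,
$$
\mu\delta\int_{y_0}^Yy^{-\alpha}\,\mathrm dy=\frac{\ell}{4}. \tag{4.6}
$$
For small $\epsilon$, we have $\omega\le\gamma$. Since $y\omega\ge\sqrt{2\epsilon}$, we also have on $[y_0,Y)$
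$$
\frac{yd}{\omega}=\frac{2\epsilon}{y\omega}\le\sqrt{2\epsilon}\le\gamma\epsilon^{1/4}\le\gamma a .
$$
Thus Lemma 6 applies. While $y_k<Y$, the gradient norm is at least $\epsilon$, and $f(x_k)\ge\sqrt\epsilon/2\ge\epsilon$.

By (4.3), each step satisfies $\int_{y_k}^{y_{k+1}}\mathrm dy/\omega\le4$. Therefore
$$
j_\epsilon\ge\frac14\int_{y_0}^Y\frac{\mathrm dy}{\omega(y)}=\frac{Y^{1+\alpha}-y_0^{1+\alpha}}{4(1+\alpha)\delta}.
$$
For $\alpha=1$, (4.6) gives $Y=y_0\exp(\ell/(4\mu\delta))$, which proves the first case. For $\alpha<1$, it gives $Y\ge c(\ell/\delta)^{1/(1-\alpha)}$, and so
$$
j_\epsilon\ge c\,\ell^{(1+\alpha)/(1-\alpha)}\,\delta^{-2/(1-\alpha)} .
$$
This equals $c\,\ell^5\delta^{-6}$ for $\alpha=2/3$ and $c\,\ell^3\delta^{-4}$ for $\alpha=1/2$, as claimed. ∎

### 4.2 The variant with a nondecreasing multiplier

When the flag is true, one burst of rejected steps slows down the rest of the run. We let the Jacobian grow to order $1/\epsilon$ and then provoke such a burst. A separate linear residual keeps the gradient large throughout.

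**Theorem 4.** *Let $B$ be sufficiently large in terms of $\mu$, let $2\le p<\infty$, and let the flag be true. For all small $\epsilon$, there is an instance in $\mathcal P_p(B)$ on $\mathbb R^4$ such that $j_\epsilon\ge c\,\epsilon^{-2-2/(p+1)}$ for all $\eta,\beta$.*

*Proof.* Write $x=(y,z,\xi,\zeta)$ and $s=(s_y,s_z,s_\xi,s_\zeta)$. Take $x_0=0$ and
$$
F(x)=\big(a(y),\ yz,\ \nu y\xi-b(y),\ 1-2\epsilon\zeta\big),\qquad
R_x(s)=x+s+(0,s_\xi^{p+1},0,0).
$$
The functions $a,b$ and the number $\nu\in(0,1]$ are chosen below.

*The linear residual.* Let $\phi_k=1-2\epsilon\zeta_k$. The variable $\zeta$ is decoupled in the subproblem. A successful iteration therefore gives $\phi_{k+1}=\phi_k\lambda_k/(4\epsilon^2+\lambda_k)>0$. Since $\lambda_k\ge\mu_k\phi_k^2$,
$$
\phi_k^2-\phi_{k+1}^2\le2\phi_k(\phi_k-\phi_{k+1})\le8\epsilon^2/\mu_k. \tag{4.7}
$$
The stopping test fails as long as $\phi_k\ge1/2$, because then $|\partial_\zeta f|\ge\epsilon$ and $f\ge1/8$.

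*The first $T$ iterations.* Put
$$
T_0=\Big\lfloor\frac{\mu}{100\epsilon^2}\Big\rfloor,\qquad \sigma_k=\epsilon\,2^{\max\{0,k-T_0\}},
$$
and let $T$ be the largest index with $\sigma_T\le\sqrt\mu/10$. For small $\epsilon$,
$$
T_0<T\le\frac{\mu}{50\epsilon^2},\qquad \sum_{k\le T}\sigma_k^2\le\frac{\mu}{40},\qquad \sigma_{T-1}>\frac{\sqrt\mu}{40}.
$$
Starting from $y_0=0$ and $a_0=\phi_0=1$, define for $k<T$
$$
\lambda_k=\mu(a_k^2+\phi_k^2),\quad
u_k=\frac{a_k\sigma_k}{\sigma_k^2+\lambda_k},\quad
y_{k+1}=y_k+u_k,\quad
a_{k+1}=a_k-\sigma_ku_k,
$$
with $\phi_{k+1}$ as above. The calculation in (4.7) also gives $a_k^2-a_{k+1}^2\le2\sigma_k^2/\mu$. Hence $a_k^2\ge0.95$ and $\phi_k^2\ge0.84$ for $k\le T$.

It follows that $\mu\le\lambda_k\le2\mu$ and $u_k\ge\sigma_k/(3\mu)$ for $k<T$. In particular, for small $\epsilon$,
$$
y_T\ge\frac1{400\epsilon},\qquad u_{T-1}\ge\frac1{120\sqrt\mu}. \tag{4.8}
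$$

For $k<T$ and $0\le t\le1$, define
$$
a(y_k+tu_k)=a_k-\sigma_ku_kt+(\sigma_{k+1}-\sigma_k)u_kt^2(1-t),
$$
and extend $a$ by its tangent lines outside $[0,y_T]$. Then $a$ is $C^1$, with $a(y_k)=a_k$ and $a'(y_k)=-\sigma_k$. On each piece, $|a''|\le4\sigma_k/u_k\le12\mu$.

Put $b_*=1/120$. Let $b=0$ for $y\le y_{T-1}$, let $b=b_*$ for $y\ge y_T$, and let $b=b_*\chi((y-y_{T-1})/u_{T-1})$ in between. By (4.8), $|b''|\le720\mu$. Finally, set
$$
\sigma_*:=\frac{b_*}2\Big(\frac{y_T}2\Big)^{1/(p+1)},\qquad \nu:=\frac{\sigma_*}{y_T}\le1 .
$$
The instance belongs to $\mathcal P_p(B)$ for every $B$ exceeding a constant that depends only on $\mu$.

At a point $(y_k,0,0,\zeta)$ with $k\le T$, the Jacobian is $\operatorname{diag}(-\sigma_k,y_k,\nu y_k,-2\epsilon)$. For $k<T$, the second and third residuals vanish there. The step thus has $s_y=u_k$ and $s_z=s_\xi=0$.

For $k<T-1$, we have $F(x_k^+)=w_k$. For $k=T-1$, (4.8) gives
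$$
\|F(x_k^+)\|^2-\|w_k\|^2=b_*^2\le\lambda_ku_k^2 .
$$
By Lemma 1(c) and induction, the first $T$ iterations are successful and follow the prescribed sequence.

*The rejected steps.* At $x_T$, the second residual is zero and the third is $-b_*$. A step from $x_T$ with damping parameter $\lambda\le\sigma_*^2$ has $s_y>0$, $s_z=0$ and
$$
s_\xi=\frac{\sigma_*b_*}{\sigma_*^2+\lambda}\ge\frac{b_*}{2\sigma_*}=\Big(\frac2{y_T}\Big)^{1/(p+1)} .
$$
The second residual at the trial point is then $(y_T+s_y)s_\xi^{p+1}\ge2$. This exceeds $\|F(x_0)\|=\sqrt2$, so the step is rejected.

The next successful iteration therefore has $\lambda_k>\sigma_*^2$, and hence $\mu_k>\sigma_*^2/2$. Since the flag is true, the latter inequality holds at all later iterations. By (4.7),
$$
\phi_k^2\ge0.84-\frac{16\epsilon^2(k-T)}{\sigma_*^2}\ge\frac14
\qquad\text{for }0\le k-T\le\frac{\sigma_*^2}{32\epsilon^2}.
$$
Thus $j_\epsilon\ge\sigma_*^2/(32\epsilon^2)$. By (4.8), $\sigma_*^2\ge c\,\epsilon^{-2/(p+1)}$, which completes the proof. ∎

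Finally, we combine the upper and lower bounds.

**Corollary 1.** *Fix $\eta$, $\beta$, $\mu_{\min}$ and $p$. There is $B_0$, depending only on $\mu_{\min}$, such that for every $B\ge B_0$ the supremum of $j_\epsilon$ over $\mathcal P_p(B)$ has the order given in Table 1 as $\epsilon\to0$.*

*Proof.* Combine Theorems 1, 3 and 4. For $3\le p<\infty$ and the false flag, use Theorem 3 together with the inclusion $\mathcal P_\infty(B)\subset\mathcal P_p(B)$. ∎

## 5 Conclusion

We determined the worst-case iteration complexity of the RLM method for Lipschitz but possibly unbounded Jacobians on complete manifolds. The bounds match up to constant factors for $p\ge2$, and up to a constant in the exponent for $p=1$. In this class, a retraction of order at least two and a multiplier that is allowed to decrease keep the complexity within a power of $\log\epsilon^{-1}$ of $\epsilon^{-2}$. A first-order retraction can make it exponential, and a nondecreasing multiplier costs the exponent $2+2/(p+1)$ for $2\le p<\infty$.

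The retractions in our examples were constructed for the purpose. It remains open which retractions in practical use on noncompact manifolds attain these bounds. It would also be of interest to determine how Table 1 changes when the LM subproblems are solved inexactly.

## References

1. Adachi, S., Okuno, T., Takeda, A.: Riemannian Levenberg-Marquardt method with global and local convergence properties. arXiv:2210.00253 (2022)
2. Baran, M., Bergmann, R.: A modified Riemannian Levenberg-Marquardt algorithm for robust or constraint optimization on manifolds. arXiv:2606.23560 (2026)
3. Bergou, E.H., Diouane, Y., Kungurtsev, V.: Convergence and complexity analysis of a Levenberg–Marquardt algorithm for inverse problems. J. Optim. Theory Appl. **185**, 927–944 (2020)
4. Boumal, N., Absil, P.-A., Cartis, C.: Global rates of convergence for nonconvex optimization on manifolds. IMA J. Numer. Anal. **39**(1), 1–33 (2019)
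5. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**(6), 2833–2852 (2010)
6. Diouane, Y., Habiboullah, M.L., Orban, D.: Complexity of trust-region methods in the presence of unbounded Hessian approximations. arXiv:2408.06243 (2024)
7. Leconte, G., Orban, D.: Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151 (2023)
8. Liu, J., Zhang, D.H.: Higher-order geometric updates for Levenberg–Marquardt method via Riemann normal coordinates. arXiv:2607.07623 (2026)
9. Marumo, N., Okuno, T., Takeda, A.: Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence. arXiv:2204.12016 (2022)
10. Marumo, N., Takeda, A.: A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891 (2026)
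11. Transtrum, M.K., Sethna, J.P.: Improvements to the Levenberg-Marquardt algorithm for nonlinear least-squares minimization. arXiv:1201.5885 (2012)
12. Ueda, K., Yamashita, N.: On a global complexity bound of the Levenberg-Marquardt method. J. Optim. Theory Appl. **147**(3), 443–453 (2010)
13. Yudin, N., Gasnikov, A.: Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355 (2026)
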